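# On the shapes of fuzzy numbers whose $D_\theta$-depth determines the distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $D_\theta$-depth determines the distribution of a random fuzzy number with finite first moment. In practice, however, it is evaluated only at fuzzy numbers of regular shape. We ask how much regularity can be imposed before information is lost. Consider the fuzzy numbers whose endpoint functions and their first $k\ge1$ derivatives are bounded by a given constant, and whose slopes and core lengths are bounded away from zero. We prove that the depth on this class determines every distribution with finite first moment if and only if $k=1$. For $k=1$, the depth of a single, suitably drawn fuzzy number separates any two given distributions almost surely. For $k\ge2$, however large the bound, there are two mutually singular distributions, with different means and with values arbitrarily close to the class, whose depths agree on the whole class.

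*Keywords:* Fuzzy numbers, $D_\theta$-depth, Bounded referential, Characterization of distributions, Quasi-analyticity

## 1. Introduction

Sinova [1] introduced the $D_\theta$-depth in order to define trimmed means of fuzzy number-valued data, and González-De La Fuente *et al.* [2] studied it within a wider family of depths. The simulations in [1] use only trapezoidal fuzzy numbers, on the grounds that shape has little effect on statistical conclusions, and data from a bounded referential are proposed there for further study. This suggests a question. If the depth is evaluated only at fuzzy numbers of regular shape in a bounded referential, does it still determine the distribution of the data? The data themselves, which may include outliers of any shape, are not assumed to be regular.

The depth is a function of the expected distance to the data in a Hilbert space. The expected distance to all points of such a space determines the distribution (see Gorin and Koldobskii [3], Linde [4] and Koldobskii [5]; for kernel depths, see Wynne and Nagy [6]). Two kinds of smaller sets are known to suffice. Lévy's theorem on the determinism of Brownian motion with Hilbert parameter [7] implies that a ball is enough. The strong negative type of Hilbert space (Lyons [8]) implies that any set carrying both distributions under comparison is enough. Neither result applies here: our classes are compact, so they contain no ball, and they need not carry the data.

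Trapezoidal fuzzy numbers do not suffice, since they cannot tell a point from its mirror image in their four-dimensional span. No such obstruction exists for the classes studied below, whose spans are dense. Nevertheless, the answer changes between one and two derivatives. For distributions with finite first moment we prove the following.

- One randomly drawn fuzzy number with Lipschitz sides, as close as we wish to a non-degenerate trapezoid, almost surely has different depths under two given different distributions (Theorem 3.1).
- Given a bound on the endpoints and their first two derivatives, and a positive lower bound on slopes and core, two different bounded distributions can assign the same depth to every fuzzy number that meets these bounds (Theorem 4.1). One of them may have an atom at a prescribed trapezoidal outlier.

As far as we know, neither statement has a known counterpart for functional data. Separation by one random evaluation goes back to Cuesta-Albertos *et al.* [9], for projections under a Carleman condition on the data, and to Chwialkowski *et al.* [10], for analytic kernels on $\mathbb R^d$. The distance is not an analytic kernel, and we assume only one moment. Instead, we arrange for Carleman's condition to hold for the *inverse* distance from the data to the random point.

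Section 2 fixes the notation. Section 3 treats Lipschitz sides and Section 4 treats sides with bounded second derivative. Some remarks and open points are collected in Section 5.

## 2. Preliminaries on the space of fuzzy numbers

Fix $\theta>0$ and let $\mathcal H=L^2(0,1]\times L^2(0,1]$ with $\|(f,g)\|^2=\int_0^1(f^2+\theta g^2)$. We identify $\widetilde V\in\mathcal F_c^2(\mathbb R)$ with the pair of functions $\alpha\mapsto(\operatorname{mid}\widetilde V_\alpha,\operatorname{spr}\widetilde V_\alpha)$, the mid-point and the radius of its $\alpha$-level. Then $D_\theta$ is the distance of $\mathcal H$, and the Aumann-type mean is the mean in $\mathcal H$. **All random fuzzy numbers are assumed to satisfy $E\|\mathcal X\|<\infty$**; otherwise their depth vanishes identically.

**Definition 2.1.** *The **$D_\theta$-depth** [1] of $\widetilde V$ with respect to $\mathcal X$ is*
$$DD_\theta(\widetilde V;\mathcal X)=\frac1{1+E[D_\theta(\mathcal X,\widetilde V)]}.$$
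*A class $K$ of fuzzy numbers is **determining** if any two random fuzzy numbers whose depths agree on $K$ have the same distribution.*

For a finite signed Borel measure $\sigma$ on $\mathcal H$ with finite first moment, let $\|\sigma\|_{TV}=|\sigma|(\mathcal H)$ and
$$F_\sigma(v)=\int\|x-v\|\,d\sigma(x).$$
The function $F_\sigma$ is Lipschitz with constant $\|\sigma\|_{TV}$. The depths of $\mathcal X$ and $\mathcal Y$ agree at $v$ exactly when $F_\sigma(v)=0$ for $\sigma=P_{\mathcal X}-P_{\mathcal Y}$.

If $f$ and $g$ have Lipschitz derivatives of order $k-1$, we write
$$|(f,g)|_k=\max_{0\le i\le k}\big(\|f^{(i)}\|_\infty+\|g^{(i)}\|_\infty\big).$$

**Definition 2.2.** *For an integer $k\ge1$ and $0<2\kappa<R$, the class $\mathcal S_k(\kappa,R)$ consists of the fuzzy numbers $\widetilde V$ with $|\widetilde V|_k\le R$ and*
$$\operatorname{spr}\widetilde V_1\ge\kappa,\qquad \frac{d}{d\alpha}\inf\widetilde V_\alpha\ge\kappa,\qquad \frac{d}{d\alpha}\sup\widetilde V_\alpha\le-\kappa\quad\text{a.e.}\tag{1}$$

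These classes are convex and compact, they decrease with $k$, and their elements lie in the referential $[-R,R]$. If $\widetilde V$ has Lipschitz sides and satisfies (1), then $\widetilde V+h$ is a fuzzy number whenever $|h|_1\le\kappa$. Moreover, for $\kappa<\lambda<R/2$ and $\widetilde T=\operatorname{Tra}(-2\lambda,-\lambda,\lambda,2\lambda)$,
$$\widetilde T+h\in\mathcal S_k(\kappa,R)\quad\text{whenever }|h|_k\le\min\{\lambda-\kappa,R-2\lambda\}.\tag{2}$$

Both main proofs use the Gegenbauer expansion, valid for $|c|,|t|\le1$,
$$\sqrt{1-2ct+t^2}=\sum_{j\ge0}C_j(c)t^j,\qquad C_j(c)=\sum_{k+2l=j}\binom{1/2}{k+l}\binom{k+l}{l}(-2c)^k.\tag{3}$$
None of the displayed coefficients of $C_j$ vanishes. Their absolute values add up to at most $3^j$, by comparison with $1/(1-2t-t^2)$. Writing the square root as $(1-te^{\mathrm i\vartheta})^{1/2}(1-te^{-\mathrm i\vartheta})^{1/2}$, with $c=\cos\vartheta$, gives $\sum_j|C_j(c)|\le4$.

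For a unit vector $u$, let $Z_{j,u}(h)=\|h\|^jC_j(\langle u,h\rangle/\|h\|)$. This is a homogeneous polynomial of degree $j$. With $\hat x=x/\|x\|$,
$$\|x-h\|=\sum_{j\ge0}\|x\|^{1-j}Z_{j,\hat x}(h)\qquad\text{if }\|h\|\le\|x\|.\tag{4}$$
For every $h$, truncating this series after $j=n$ gives an error of at most $6\|h\|^{n+1}\|x\|^{-n}$. Indeed, for $\|h\|\le\|x\|$ we bound the tail, and otherwise we bound $\|x-h\|$ and the partial sum separately.

The letter $C$ denotes constants that may change from line to line.

## 3. Fuzzy numbers with Lipschitz sides

The first lemma shows that $F_\sigma$ is quasi-analytic at any point near which $\sigma$ has little mass.

**Lemma 3.1.** *Let $\sigma$ be a finite signed measure on $\mathcal H$ with finite first moment, and let $v\in\mathcal H$ satisfy*
$$M_n(v):=\int\|x-v\|^{-n}\,d|\sigma|(x)\le\big(Cn\log(n+2)\big)^n\qquad(n\ge1).\tag{5}$$
*Suppose that, for every $h$ in a dense subset of the unit sphere, $0$ is a non-isolated zero of $t\mapsto F_\sigma(v+th)$. Then $\sigma=0$.*

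*Proof.* We may take $v=0$; by (5), $\sigma$ has no atom there. By the error bound after (4), for every unit vector $h$ and every $n$,
$$F_\sigma(th)=\sum_{j\le n}a_j(h)t^j+O(|t|^{n+1}),\qquad a_j(h)=\int\|x\|^{1-j}C_j(\langle\hat x,h\rangle)\,d\sigma(x).$$
For $h$ in the given dense set, all the $a_j(h)$ vanish, since the zero is not isolated.

By dominated convergence, the integral defining $a_j$ is weakly sequentially continuous on the unit ball. As $\mathcal H$ has infinite dimension, every point of that ball is a weak limit of unit vectors. Hence $a_j(u)=0$ whenever $\|u\|\le1$. Separating the homogeneous parts in (3), we obtain
$$\int\|x\|^{1-k-2l}\langle\hat x,u\rangle^k\,d\sigma(x)=0\qquad(k,l\ge0).$$

Fix $k$ and $u$ with $\|u\|\le1$, and let $\nu$ be the image of $\|x\|^{1-k}\langle\hat x,u\rangle^k\,d\sigma(x)$ under $x\mapsto\|x\|^{-2}$. The positive and negative parts of $\nu$ have the same moments $s_l$, and $s_l\le M_{k+2l-1}(0)$ for $l\ge1$. Thus $s_l^{1/(2l)}=O(l\log l)$. Carleman's theorem states that a finite positive measure on $[0,\infty)$ with $\sum_l s_l^{-1/(2l)}=\infty$ is the only positive measure on $[0,\infty)$ with those moments (see [11, Chapter 4]). Therefore $\nu=0$.

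It follows that $\int_B\langle x,u\rangle^k\,d\sigma=0$ for all $k$ and $u$ and every shell $B=\{a\le\|x\|\le b\}$ with $0<a<b$. Summing the exponential series, we see that the characteristic functional of $\sigma|_B$ vanishes. Hence $\sigma=0$. □

We now need a random point that satisfies (5) whatever $\sigma$ is. It is obtained by random dyadic subdivision, in the spirit of Dubins and Freedman [12].

**Lemma 3.2.** *There is a random function $W$ on $[0,1]$, with $W(0)=0$ and Lipschitz constant at most $1$, such that*
$$\sup_{y\in L^2(0,1]}E\|W-y\|_{L^2}^{-n}\le\big(Cn\log(n+2)\big)^n\qquad(n\ge1).$$

*Proof.* Let $\eta_j=1/(4(j+1))$ for $j\ge0$, so that $\sum_j\eta_j^2<1/8$. Attach independent fair signs $\xi_I$ to the dyadic intervals $I$. Put $g_0=0$ and, on each $I$ of length $2^{-j}$,
$$g_{j+1}=\begin{cases}g_j+\eta_j\xi_I(1-g_j^2)&\text{on the left half of }I,\\ g_j-\eta_j\xi_I(1-g_j^2)&\text{on the right half of }I.\end{cases}$$
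The maps $t\mapsto t\pm\eta_j(1-t^2)$ fix $-1$ and $1$ and have derivative at least $1/2$ on $[-1,1]$. For every choice of signs, $(g_j)$ is therefore a dyadic martingale on $[0,1]$ bounded by $1$. Let $g$ be its limit and $W(\alpha)=\int_0^\alpha g$.

Fix $y$ and $j\ge1$, and condition on the signs of all intervals whose length is not $2^{-j}$. On an interval $I$ of length $2^{-j}$, the function $W$ then depends only on $\xi_I$. We mark its two versions, and those of $g$ and the $g_i$, by the superscripts $\pm$.

Since $\int g_j^2\le\sum_i\eta_i^2<1/8$, we have $|g_j|\le1/2$ on at least $2^{j-1}$ of these intervals. Let $I$ be one of them. On its left half, $g_{j+1}^+-g_{j+1}^-\ge3\eta_j/2$. Later steps apply the same increasing maps to both versions, so on that half
$$g^+\ge g^-\qquad\text{and}\qquad g_{j+2}^+-g_{j+2}^-\ge\eta_j/2.$$
The functions $g$ and $g_{j+2}$ have the same integral over the first quarter of $I$. Hence $W^+-W^-\ge\eta_j|I|/8$ on the second quarter, and $\|W^+-W^-\|_{L^2(I)}\ge\eta_j|I|^{3/2}/16$. At least one value of $\xi_I$ thus gives
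$$\|W-y\|_{L^2(I)}\ge\eta_j|I|^{3/2}/32.$$

By Hoeffding's inequality, this bound holds on at least $2^{j-3}$ intervals, except with probability at most $\exp(-2^{j-4})$. Adding the squares, we get
$$P\big(\|W-y\|_{L^2}<r_j\big)\le e^{-t_j},\qquad r_j=\frac{2^{-j-9}}{j+1},\quad t_j=2^{j-4}.$$
Finally,
$$r_{j+1}^{-1}\le Ct_j\log(t_j+2)\le Cn\log(n+2)(1+t_j/n)^2\le Cn\log(n+2)\,e^{t_j/(2n)}.$$
The lemma follows from $E\|W-y\|_{L^2}^{-n}\le r_1^{-n}+\sum_{j\ge1}r_{j+1}^{-n}e^{-t_j}$. □

**Theorem 3.1.** *Let $\widetilde T=\operatorname{Tra}(a,b,c,d)$ with $a<b<c<d$, and let $\varepsilon>0$. There is a random fuzzy number $\mathcal V$, with $|\mathcal V-\widetilde T|_1\le\varepsilon$, that has the following property. If $\mathcal X$ and $\mathcal Y$ are random fuzzy numbers with finite first moments and different distributions, then*
$$DD_\theta(\widetilde V;\mathcal X)\ne DD_\theta(\widetilde V;\mathcal Y)\qquad\text{for }P_{\mathcal V}\text{-almost every }\widetilde V.$$

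*Proof.* Decrease $\varepsilon$ so that $\widetilde T$ satisfies (1) with $\kappa=\varepsilon$. Choose pairs of Lipschitz functions $h_1,h_2,\dots$ that are dense in the unit sphere of $\mathcal H$. Let $U_1,U_2,\dots$ be uniform on $[-1,1]$, independent of each other and of $W$. Define the random fuzzy number
$$\mathcal V=\widetilde T+\frac\varepsilon2(W,0)+\frac\varepsilon2\sum_{i\ge1}2^{-i}U_i\frac{h_i}{|h_i|_1}.$$

Let $\sigma=P_{\mathcal X}-P_{\mathcal Y}\neq0$. Conditioning on the $U_i$, Lemma 3.2 and Fubini's theorem give $E[M_n(\mathcal V)]\le(C_1n\log(n+2))^n$ for some $C_1$. Thus $\sum_nM_n(\mathcal V)(2C_1n\log(n+2))^{-n}$ has finite expectation, and (5) holds almost surely at $v=\mathcal V$, with a random constant.

Now fix $i$ and condition on all the variables except $U_i$. As a function of $U_i$, extended to the real line, $F_\sigma(\mathcal V)$ has at most countably many isolated zeros. Almost surely $U_i$ is not one of them. Consequently, almost surely on the event $\{F_\sigma(\mathcal V)=0\}$, the point $0$ is a non-isolated zero of $t\mapsto F_\sigma(\mathcal V+th_i)$ for every $i$. If this event had positive probability, Lemma 3.1 would give $\sigma=0$. □

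Smoother classes still distinguish many pairs of distributions. The next result covers, for instance, any two that are trapezoidal-valued or take finitely many values.

**Proposition 3.1.** *If $P_{\mathcal X}\ne P_{\mathcal Y}$ and the two depths agree on $\mathcal S_k(\kappa,R)$, then the support of $|P_{\mathcal X}-P_{\mathcal Y}|$ contains $\mathcal S_k(\kappa,R)$.*

*Proof.* Suppose that $x\in\mathcal S_k(\kappa,R)$ lies outside the support. So does $v=(1-t)x+t\widetilde T$ for small $t>0$, with $\widetilde T$ as in (2). Then $M_n(v)\le C^n$, and $v+h\in\mathcal S_k(\kappa,R)$ whenever $|h|_k$ is small. Lemma 3.1 gives a contradiction. □

## 4. Fuzzy numbers whose sides have bounded second derivative

By Proposition 3.1, a counterexample must place mass near every element of the class. We build it in spaces of increasing odd dimension, removing the remaining potential near the class at each stage. This is a form of the classical sweeping of measures. It relies on the distance being a fundamental solution of a local operator in odd dimension, a fact that also underlies McKean's work [13] on Lévy's Brownian motion. The main task is to make the corrections summable in total variation.

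### 4.1. Potentials in odd dimension

In $\mathbb R^d\setminus\{0\}$,
$$\Delta\|x\|^{1-2l}=(1-2l)(d-1-2l)\|x\|^{-1-2l}.\tag{6}$$
For odd $d\ge3$, iterating (6) down to the Newtonian kernel gives
$$\Delta^{(d+1)/2}\|x\|=c_d\,\delta_0,\qquad |c_d|=(d-1)!\,|S^{d-1}|,$$
where $|S^{d-1}|$ is the area of the unit sphere. For $f\in C_c^{d+1}(\mathbb R^d)$, define the signed measure
$$\Lambda_df=c_d^{-1}\,\Delta^{(d+1)/2}f(x)\,dx.$$
Then $F_{\Lambda_df}=f$ on $\mathbb R^d$, and $\Lambda_df$ has total mass zero and mean vector zero. We use the same notation in any $d$-dimensional subspace of $\mathcal H$.

**Lemma 4.1.** *Let $\sigma$ have compact support in a subspace $E\subset\mathcal H$ of odd dimension $n\ge3$, and let $F_\sigma=0$ on a relatively open set $O\subset E$. Then $|\sigma|(O)=0$ and, for each $a\in O$, $|F_\sigma(a+h)|\le C\|h\|^{n+1}$ for all small $h\in\mathcal H$.*

*Proof.* The first claim follows from $\Delta^{(n+1)/2}F_\sigma=c_n\sigma$ in $E$. By (6), $\int\|x-v\|^{1-2l}d\sigma(x)=0$ for $v\in O$ and $0\le l\le(n-1)/2$. For $v\in O$ near $a$ and small $w\perp E$,
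$$F_\sigma(v+w)=\sum_{l\ge0}\binom{1/2}{l}\|w\|^{2l}\int\|x-v\|^{1-2l}\,d\sigma(x).$$
This series starts at $2l=n+1$, and $\|x-v\|$ is bounded below uniformly. □

The next lemma is the main estimate. The gain $\omega_j^j$ in it is what allows us to reach two derivatives.

**Lemma 4.2.** *Let $d\ge21$ be odd, let $m$ be even with $2\le m\le d/2$, and let $A\ge4$. There is a function $\psi\in C^{d+1}(\mathbb R)$, supported in $[A^{-2},1]$, such that*
$$\int_{\mathbb R^m}\psi\Big(\sqrt{\|a\|^2+s^2}\Big)\,da=1\qquad(0\le s\le A^{-2})\tag{7}$$
*and, for every $j>m$ and every unit vector $u\in\mathbb R^d$,*
$$\big\|\Lambda_d\big(\psi(\|\cdot\|)Z_{j,u}\big)\big\|_{TV}\le A^2(3d)^{3m}e^{18d/A}(6\omega_j)^j,\qquad \omega_j=\min\Big\{1,\sqrt{10j/d}\Big\}.\tag{8}$$

*Proof.* We write $\widehat f(z)=\int_0^\infty f(t)t^{z-1}dt$ for the Mellin transform.

*Step 1: definition of $\psi$.* Put $b=A^{-2}$ and $N=3d$. Let $\varphi(t)=(1-t)^N(1-b/t)^N$ on $[b,1]$, and $\varphi=0$ elsewhere. Integrating over $[1/A,2/A]$ gives
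$$\widehat\varphi(0)\ge\tfrac12(1-2/A)^N(1-1/A)^N\ge\tfrac12e^{-18d/A}.\tag{9}$$
Define
$$\chi(s)=\frac1{\widehat\varphi(0)}\int_s^\infty\varphi(t)\frac{dt}t,\qquad \psi=\mathcal D^{m/2}\chi,\qquad \mathcal D=-\frac1{2\pi t}\frac d{dt}.$$
Then $\psi\in C^{N-m/2}$ is supported in $[b,1]$. In polar coordinates, $\int_{\mathbb R^2}(\mathcal Df)(\sqrt{\|a\|^2+s^2})\,da=f(s)$ for each $f=\mathcal D^i\chi$ with $i<m/2$. Applying this $m/2$ times shows that the integral in (7) is $\chi(s)$, which equals $1$ for $s\le b$.

*Step 2: its Mellin transform.* Integration by parts gives
$$\widehat\psi(z)=\frac{\widehat\varphi(z-m)}{(2\pi)^{m/2}\,\widehat\varphi(0)}\prod_{l=1}^{m/2-1}(z-2l).\tag{10}$$
Replacing $t$ by $1/t$ in $\widehat\varphi$ and integrating by parts $N$ times, we find
$$\widehat\varphi(\zeta)\prod_{s=1}^N(\zeta+s)=\int_1^{1/b}t^{-\zeta-1}\frac{d^N}{dt^N}\big[(t-1)(1-bt)\big]^N\,dt.$$
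By Rodrigues' formula, the derivative is $\pm N!(1-b)^N$ times the Legendre polynomial of degree $N$ transferred to $[1,1/b]$. That polynomial is bounded by $1$ on the interval. Hence
$$|\widehat\varphi(\zeta)|\le\prod_{s=1}^{3d}\frac{s}{|\zeta+s|}\qquad(\operatorname{Re}\zeta\ge1),\tag{11}$$
and every factor in this product is at most $1$.

*Step 3: one spherical harmonic.* Let $t=\|x\|$, and let $Y_k=Y_k(\hat x)$ be a spherical harmonic of degree $k\le j$. Since $\Delta(t^cY_k)=(c-k)(c+k+d-2)t^{c-2}Y_k$, for real $\tau$ we have
$$\Delta^{(d+1)/2}(t^{-\mathrm i\tau}Y_k)=p_k(\tau)\,t^{-\mathrm i\tau-d-1}Y_k,\qquad |p_k(\tau)|=\prod_{s=k-1}^{k+d-1}|s+\mathrm i\tau|.$$
Put $z=j+\mathrm i\tau$ and $w=1+\tau^2/(9d^2)$. To bound $|p_k(\tau)\widehat\psi(z)|$, we use (10) and three disjoint groups of factors in (11), with $\zeta=z-m$.

- The factors $s=m+1,\dots,m+d+1$, multiplied by $|p_k(\tau)|$, telescope to
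$$\frac{(m+d+1)!}{m!}\prod_{s=k-1}^{j}\frac{|s+\mathrm i\tau|}{|s+d+1+\mathrm i\tau|}\le(d-1)!\,(3d)^{m+2}\min\{1,|z|/d\}^{j-k}.$$
- The next $m/2-1$ factors, multiplied by $\prod_l|z-2l|$, give at most $(3d)^{m/2-1}$.
- The factors $s=2d+1,\dots,3d$ give at most $w^{-d/2}$.

If $10j\le d$, then $d\ge21$ and Bernoulli's inequality give
$$\frac{|z|^2}{d^2}\le\frac{10j}d\Big(1+\frac{d-2}{j}\cdot\frac{\tau^2}{9d^2}\Big)\le\omega_j^2\,w^{(d-2)/j}.$$
Therefore $\min\{1,|z|/d\}^{j-k}\le\omega_j^{j-k}w^{(d-2)/2}$, and this is trivially true when $10j>d$. Altogether,
$$|p_k(\tau)\widehat\psi(j+\mathrm i\tau)|\le\frac{(d-1)!\,(3d)^{3m/2+1}}{\widehat\varphi(0)}\,\frac{\omega_j^{j-k}}{w}.$$
We may thus differentiate under the integral in the inversion formula $t^j\psi(t)=\frac1{2\pi}\int\widehat\psi(j+\mathrm i\tau)t^{-\mathrm i\tau}d\tau$. Using $\int w^{-1}d\tau=3\pi d$, (9) and $3m/2+2\le3m$, we obtain
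$$\big|\Delta^{(d+1)/2}\big(t^j\psi(t)Y_k\big)\big|\le(d-1)!\,(3d)^{3m}e^{18d/A}\,\omega_j^{j-k}\,t^{-d-1}|Y_k|.$$
Let $\|\cdot\|_S$ be the $L^2$ norm for the uniform probability on the sphere. Since $\int_b^1t^{-2}dt\le A^2$, integration yields
$$\big\|\Lambda_d\big(t^j\psi(t)Y_k\big)\big\|_{TV}\le A^2(3d)^{3m}e^{18d/A}\,\omega_j^{j-k}\,\|Y_k\|_S.\tag{12}$$

*Step 4: summation.* On the sphere, decompose $Z_{j,u}=C_j(\langle u,\cdot\rangle)=\sum_{k\le j}Y_k$ into spherical harmonics. Only the powers $\langle u,\cdot\rangle^i$ with $i\ge k$ contribute to the orthogonal projection $Y_k$. Hence
$$\|Y_k\|_S\le3^j\|\langle u,\cdot\rangle^k\|_S=3^j\Big(\prod_{i=0}^{k-1}\frac{2i+1}{d+2i}\Big)^{1/2}\le3^j\omega_j^k.$$
Adding (12) over $k$ and using $j+1\le2^j$ proves (8). □

### 4.2. Two distributions with the same depth on the class

Let $K=\mathcal S_2(\kappa,R)$ and $K(\rho)=\{y\in\mathcal H:\operatorname{dist}(y,K)<\rho\}$. Let $\phi_0,\phi_1,\dots$ be the Faber–Schauder system, that is, $1$, $\alpha$ and the dyadic tent functions in their usual order. Let $E_m$ be the span of the first $m$ elements of the list $(\phi_0,0),(0,\phi_0),(\phi_1,0),(0,\phi_1),\dots$ In particular, $E_4$ contains the trapezoidal fuzzy numbers.

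For $m\ge4$, $E_m$ lies between two spaces of piecewise linear pairs with mesh of order $1/m$. Linear interpolation, and comparison of norms on each cell, give a constant $c_0$ such that
$$\operatorname{dist}(x,E_m)\le c_0m^{-2}\quad(x\in K),\qquad |h|_1\le c_0m^{3/2}\|h\|\quad(h\in E_m).\tag{13}$$
Let $\Pi_m$ be the orthogonal projection onto $E_m$. Applying (13) to $y-\Pi_dx$ and to the differences $\Pi_{2^{i+1}d}\,x-\Pi_{2^id}\,x$, $i\ge0$, we get
$$|y-x|_1\le C\big(d^{3/2}\|y-x\|+d^{-1/2}\big)\qquad(y\in E_d,\ x\in K).\tag{14}$$

Fix an odd integer $L>2000\,e^{400}$, define $q$ by $L^q=0.96\,L^2$, and put $\rho_n=n^{-q}$. Notice that $3/2<q<2$.

**Proposition 4.1.** *The following holds for every sufficiently large odd $n$, with $d=Ln$. Let $\sigma$ have compact support in $E_n$, and let $F_\sigma=0$ on $E_n\cap K(\rho_n)$. Then there is $f\in C_c^{d+1}(E_d\cap K(\rho_n))$ such that*
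$$F_{\sigma-\Lambda_df}=0\ \text{ on }E_d\cap K(\rho_d),\qquad \|\Lambda_df\|_{TV}\le e^{-n}\|\sigma\|_{TV}.$$

*Proof.* Let $m$ be the least positive even integer with $c_0m^{-2}\le\rho_d$. Then $m=O(n^{q/2})$. Since $q<2$, we have $m\log n=o(n)$, and $m\le n$ for large $n$. Put $A=L/10$ and $r=\rho_n/48$, so that $rA^{-2}=2\rho_d$. With $\psi$ from Lemma 4.2 and $G=E_m\cap K(\rho_n/2)$, define on $E_d$
$$\Theta(y)=r^{-m}\int_G\psi(\|y-a\|/r)\,da,\qquad f=\Theta F_\sigma.$$
By Lemma 4.1, $\sigma$ has no mass in $K(\rho_n)$, so $F_\sigma$ is smooth there. The function $\Theta$ has compact support in that set. Thus $f$ belongs to the required space.

Let $y\in E_d\cap K(\rho_d)$. Then $\operatorname{dist}(y,E_m)\le2\rho_d=rA^{-2}$. Moreover, $G$ contains every $a\in E_m$ with $\|y-a\|\le r$, because $r+\rho_d<\rho_n/2$. By (7), $\Theta(y)=1$. As $F_{\sigma-\Lambda_df}=(1-\Theta)F_\sigma$ on $E_d$, the first claim follows.

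For $a\in G$ and $x$ in the support of $\sigma$ we have $\|x-a\|\ge\rho_n/2=24r$. By (4) and Lemma 4.1,
$$F_\sigma(a+h)=\sum_{j>n}\int\|x-a\|^{1-j}Z_{j,(x-a)/\|x-a\|}(h)\,d\sigma(x),$$
with uniform convergence for $\|h\|\le r$. We insert this series into $f$ and estimate it term by term. This is legitimate because total variation is lower semicontinuous under convergence of distributions.

By scaling, replacing $\psi(\|h\|)$ by $\psi(\|h\|/r)$ multiplies the left side of (8) by $r^{j-1}$. The volume of $G$ is at most $C^m$, and $18d/A=180n$. Hence
$$\frac{\|\Lambda_df\|_{TV}}{\|\sigma\|_{TV}}\le(C/r)^mA^2(3d)^{3m}e^{180n}\sum_{j>n}24^{1-j}(6\omega_j)^j\le e^{180n+o(n)}\sum_{j>n}(\omega_j/4)^j.$$
For $j\le200n$ we have $\omega_j^2\le2000/L<e^{-400}$, so these terms add up to at most $e^{-200n}$. The remaining terms add up to at most $4^{-200n}$. The ratio is therefore at most $e^{-20n+o(n)}$, uniformly in $\sigma\ne0$. □

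**Theorem 4.1.** *Let $0<2\kappa<R$ and $0<\varepsilon\le\kappa$, and let $\widetilde U\ne\widetilde U'$ be trapezoidal fuzzy numbers outside $\mathcal S_2(\kappa,R)$. There are $p>0$ and random fuzzy numbers $\mathcal X$ and $\mathcal Y$, with mutually singular distributions, such that:*

*(i) $DD_\theta(\widetilde V;\mathcal X)=DD_\theta(\widetilde V;\mathcal Y)$ for every $\widetilde V\in\mathcal S_2(\kappa,R)$;*

*(ii) $P(\mathcal X=\widetilde U)=P(\mathcal Y=\widetilde U')=p$, and all other values of $\mathcal X$ and $\mathcal Y$ lie within $|\cdot|_1$-distance $\varepsilon$ of $\mathcal S_2(\kappa,R)$;*

*(iii) $D_\theta(\widetilde E(\mathcal X),\widetilde E(\mathcal Y))=p\,D_\theta(\widetilde U,\widetilde U')>0$.*

*Proof.* Take a large odd $n_0$ and put $n_i=L^in_0$. Since $K$ is closed, we may assume that $\widetilde U,\widetilde U'\notin K(2\rho_{n_0})$. Choose $\Theta_0\in C_c^\infty(E_{n_0}\cap K(2\rho_{n_0}))$ equal to $1$ on $E_{n_0}\cap K(\rho_{n_0})$, and set
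$$f_0(y)=\Theta_0(y)\big(\|y-\widetilde U\|-\|y-\widetilde U'\|\big),\qquad \sigma_0=\delta_{\widetilde U}-\delta_{\widetilde U'}-\Lambda_{n_0}f_0.$$
Then $F_{\sigma_0}=0$ on $E_{n_0}\cap K(\rho_{n_0})$. Proposition 4.1 successively provides measures $\sigma_{i+1}=\sigma_i-\Lambda_{n_{i+1}}f_{i+1}$ with
$$F_{\sigma_i}=0\ \text{ on }E_{n_i}\cap K(\rho_{n_i}),\qquad \|\sigma_{i+1}-\sigma_i\|_{TV}\le e^{-n_i}\|\sigma_i\|_{TV}.$$
Since $\prod_i(1+e^{-n_i})<\infty$, they converge in total variation to
$$\sigma=\delta_{\widetilde U}-\delta_{\widetilde U'}+\sigma_*,\qquad \sigma_*=-\sum_{i\ge0}\Lambda_{n_i}f_i.$$
All the supports lie in one bounded set. Consequently $F_{\sigma_i}\to F_\sigma$ pointwise, and $\sigma_*$ is atomless, with total mass zero and mean vector zero.

Let $v\in K$. By (13) and $q<2$, the projection $\Pi_{n_i}v$ belongs to $K(\rho_{n_i})$ for large $i$. Thus $|F_{\sigma_i}(v)|\le c_0n_i^{-2}\|\sigma_i\|_{TV}\to0$, and $F_\sigma=0$ on $K$.

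It remains to check that $\sigma_*$ is carried by fuzzy numbers. With $d=n_i$, the support of $f_i$ lies in $E_d\cap K(L^2d^{-q})$. By (14), each of its points is within $|\cdot|_1$-distance
$$C\big(L^2d^{3/2-q}+d^{-1/2}\big)$$
of an element of $K$. As $q>3/2$, this is at most $\varepsilon$ for all $i$ once $n_0$ is large. By (1), all these points are fuzzy numbers.

The positive and negative parts $\sigma^+=\delta_{\widetilde U}+\sigma_*^+$ and $\sigma^-=\delta_{\widetilde U'}+\sigma_*^-$ have the same mass, which we call $1/p$. Let $\mathcal X$ and $\mathcal Y$ have distributions $p\sigma^+$ and $p\sigma^-$. Then (i) and (ii) hold. Their means differ in $\mathcal H$ by $p(\widetilde U-\widetilde U')$, which gives (iii). □

**Corollary 4.1.** *Let $k\ge1$ be an integer and $0<2\kappa<R$. The class $\mathcal S_k(\kappa,R)$ is determining if and only if $k=1$.*

*Proof.* For $k=1$, combine Theorem 3.1 with (2). For $k\ge2$, use Theorem 4.1 and $\mathcal S_k(\kappa,R)\subset\mathcal S_2(\kappa,R)$. □

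## 5. Concluding remarks

An arbitrarily small ball for $|\cdot|_1$ around a non-degenerate trapezoid retains all the information in the $D_\theta$-depth, whereas no class $\mathcal S_2(\kappa,R)$ does. The failure occurs as soon as the data may leave the class. In Theorem 4.1, the trapezoids $\widetilde U$ and $\widetilde U'$ can also be taken within distance $\varepsilon$ of the class, while by [8] two distributions carried by the class itself are always distinguished on it.

Theorem 4.1 can also be read in terms of trimming. Take $\widetilde U'$ close to the class and $\widetilde U$ a gross outlier, such as the $\operatorname{Tra}(498,499,501,502)$ considered in [1] when $R$ is moderate. For any distribution $P$ with finite first moment and any $c\in(0,1)$, the contaminated distributions $(1-c)P+cP_{\mathcal X}$ and $(1-c)P+cP_{\mathcal Y}$ have the same depth on $\mathcal S_2(\kappa,R)$. At every depth threshold they retain the same elements of this class, although only the first contamination contains the outlier. This is a statement about identifiability: the constants in the construction are very large, and no practically relevant lower bound on $p$ is claimed.

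Three points remain open. We have not located the transition on the scale of fractional smoothness between $1$ and $2$. We have not treated the case $\kappa=0$ of Theorem 4.1, in which the class contains degenerate shapes. Finally, Theorem 3.1 suggests a two-sample test based on the depth of one random fuzzy number, whose power is yet to be studied.
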